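# The fused Kolmogorov filter under near collinearity: The exponents 2/3 and 8/9

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much collinearity the fused Kolmogorov filter of Mai and Zou can tolerate. The setting is their transformed normal linear model, with a fixed number of fixed positive coefficients and common correlation $1-n^{-\gamma}$ between covariates. Suppose that $p$ is polynomial in $n$ and that $o(p)$ covariates are retained. The recommended filter keeps all active covariates if $\gamma<2/3$ and loses all of them if $\gamma>2/3$. Fusing asymmetric slicings raises the critical exponent to $8/9$. No weighted sum of slicings does better, provided the slicings and weights are chosen in advance and each slice holds at least $n/(2\log n)$ observations. In contrast, Kendall's rank correlation attains the information-theoretic exponent $1$. We also find the best exponent for every number of slicings, including when $\log p$ grows as a power of $n$.

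## 1. Introduction

Suppose that we observe $n$ independent copies of a response $Y$ and covariates $X_1,\dots,X_p$, and that the conditional law of $Y$ depends only on the covariates in a small set $\mathbf D$. A screening method returns a list $\hat{\mathbf D}$ of $d$ covariates. It is *sure* if $\Pr(\mathbf D\subset\hat{\mathbf D})\to1$ [Fan and Lv (2008)]. Extending their filter for binary responses [Mai and Zou (2013)], Mai and Zou (2015) divide the sample into slices according to $Y$ and compute, for a slicing $\mathbf G$,
$$\hat K_j^{\mathbf G}=\max_{l,m}\sup_x\big|\hat F_j(x\mid \text{slice }l)-\hat F_j(x\mid\text{slice }m)\big|,$$
where $\hat F_j$ is an empirical distribution function of $X_j$. Their fused Kolmogorov filter ranks the covariates by the sum of these statistics over the equal-size slicings with $3,\dots,\lceil\log n\rceil$ slices.

A main attraction of the filter is its tolerance of dependent covariates. Mai and Zou illustrate this in the model
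$$T_y(Y)=\sum_{j\in\mathbf D}\beta_jT_j(X_j)+\sigma W_0,\qquad (T_j(X_j))_{j\le p}\sim N\big(0,(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^{\mathrm T}\big),\tag{1}$$
where the transformations are monotone and $W_0$ is independent standard normal noise. By their Lemma 3(5), positive coefficients ensure that the population scores rank $\mathbf D$ first for every $\rho\in(0,1)$. We ask how close to one $\rho$ can be before the sample scores fail.

Write $1-\rho=n^{-\gamma}$, and for now let $p$ be polynomial in $n$. The population gap between active and noise covariates is of order $1-\rho$, up to logarithms. Mai and Zou compare the gap with the estimation error of each score, as do later analyses of related filters [Cui, Li and Zhong (2015), Yan and Tang (2016)]. Such arguments cannot pass $\gamma=1/2$, and they do not show when a filter fails. Klusowski and Tian (2020) compare another maximally selected score, the decision stump, with marginal correlation. Their comparison holds up to logarithmic factors, so it does not resolve such small gaps. Factor-adjusted methods [e.g., Xu et al. (2026)] change the covariates before screening. For unrestricted support recovery under correlated Gaussian designs, information limits are known [Wainwright (2009), Gao and Aragam (2025)]. We know of no earlier sharp collinearity threshold for a Kolmogorov filter.

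We obtain the following critical values of $\gamma$ under conditions (A1) and (A2) of Section 3, for the filters defined in Section 2.2. Here $\log(p/d)=n^{\xi+o(1)}\to\infty$. Below the critical value the method is sure. Above it, the method loses every active covariate with probability tending to one.

| Method | $\xi=0$ | $0\le\xi<1$ |
|---|---|---|
| Filter of Mai and Zou | $2/3$ | $\frac23(1-\xi)$ |
| Best fusion of $n^\nu$ slicings, $\nu\le\frac13$ | $\frac23(1+\nu)$ | $\min\{\frac23(1-\xi+\nu),\,1-\xi\}$ |
| Best fusion of any number of slicings | $8/9$ | $\min\{\frac89-\frac23\xi,\,1-\xi\}$ |
| Kendall's correlation, and the best of all methods | $1$ | $1-\xi$ |

Thus fusion can gain a power of $n$, although equal-size slicings gain none. When $\xi<1/3$, even unlimited fusion stays a power of $n$ short of the optimum.

Section 2 explains the mechanism and defines the filters. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

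## 2. Method

### 2.1. Motivation

The scores that we study depend only on ranks, so we take the transformations in (1) to be identities. Put $\tau^2=1-\rho$ and $B=\sum_j\beta_j>0$. Then
$$X_j=Z+\tau W_j,\qquad Y=BZ+R,\qquad R=\sigma W_0+\tau\sum_{j\in\mathbf D}\beta_jW_j,$$
where $Z\sim N(0,\rho)$ and the standard normal variables $W_j$ are independent. Let $v^2$ and $\sigma_Y^2$ be the variances of $R$ and $Y$.

The Kolmogorov statistic turns out to be determined by the two end slices. For $u=(a,b)$ with $a\le b$, define
$$H_u(x)=\Pr(Z\le x\mid Y\le a)-\Pr(Z\le x\mid Y>b).$$

**Lemma 1.** *The function $H_u$ has a unique maximizer $x_u$, called its peak. Moreover, $x_{(-b,b)}=0$ and $x_{(a,a)}=a(1-v/\sigma_Y)/B$.*

The following heuristic explains the table. Given $(Z,Y)$, one observation carries information of order $\tau^2$ about whether a covariate is active. A Kolmogorov statistic responds to $W_j$ only through the roughly $n\tau$ observations within $\tau$ of its maximizing threshold. A filter with $M$ well separated thresholds therefore uses information $n\tau^3M$, up to the total $n\tau^2$. It should succeed when this exceeds $\log(p/d)$.

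By Lemma 1, all equal-size slicings peak at the median, whereas asymmetric slicings have different peaks. However, empirical maximizers cluster, and essentially only $n^{1/3}$ distinct thresholds are available. Solving $n^{4/3}\tau^3=1$ gives $\tau^2=n^{-8/9}$.

The clustering is a cube-root effect [Kim and Pollard (1990)]. It is analogous to the $n^{1/3}$ vertices of an empirical concave majorant [Groeneboom (2011)]. The idea that averaging smooths hard thresholds appears in the analysis of bagging by Bühlmann and Yu (2002).

### 2.2. Fused and staggered filters

A *slicing* divides the ranks of the responses into at least two consecutive blocks, each of size at least $n/(2\log n)$. A *fused Kolmogorov filter* keeps the $d$ covariates with the largest scores
$$\hat K_j=\sum_{k=1}^Nw_k\hat K_j^{\mathbf G_k},\qquad w_k\ge0,\quad\sum_kw_k=1,$$
breaking ties at random. The slicings and weights may depend on $n$ and on the model parameters, but not on the data. The filter of Mai and Zou belongs to this class.

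A slicing is *symmetric* if its first and last slices differ in size by at most one. For $N\le n/4$, the *staggered filter* gives equal weights to the two-slice slicings that cut after the ranks
$$\lfloor n/4\rfloor+k\lfloor n/(2N)\rfloor,\qquad k=1,\dots,N.$$
Splitting the response in two at many points is the cumulative slicing of Zhu, Zhu and Feng (2010), which Kim and Shin (2017) combined with the Kolmogorov–Smirnov statistic. Our contribution concerns the effect of averaging such splits under collinearity.

## 3. Theory

### 3.1. Main theorems

**Regularity conditions.**

(A1) Model (1) holds with strictly increasing transformations and $1-\rho=n^{-\gamma}$. The numbers $\gamma>0$, $\sigma>0$, $s=|\mathbf D|\ge1$ and $\beta_j>0$, $j\in\mathbf D$, are fixed.

(A2) We have $d\ge s$, $L:=\log(p/d)\to\infty$ and $L=n^{\xi+o(1)}$ for some $\xi\in[0,1)$.

For $0\le\nu\le\infty$, define
$$\gamma^*(\nu)=\min\Big\{\tfrac23\big(1-\xi+\min(\nu,\tfrac13)\big),\ 1-\xi\Big\}.$$

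**Theorem 1.** *Assume (A1) and (A2).*

1. *If $\gamma>\gamma^*(\nu)$, every fused Kolmogorov filter with $N\le n^{\nu+o(1)}$ satisfies $\Pr(\mathbf D\cap\hat{\mathbf D}=\varnothing)\to1$. Here $\nu=\infty$ means that $N$ is unrestricted. If all slicings are symmetric, the conclusion holds for $\gamma>\gamma^*(0)$ and any $N$.*
2. *If $\gamma<\gamma^*(\nu)$, the staggered filter with $N=n^{\nu+o(1)}\le n/4$ is sure.*
3. *If $\gamma<\gamma^*(0)=\frac23(1-\xi)$, every fused Kolmogorov filter is sure.*

The next theorem gives the benchmark. Part 1 concerns the rank correlation screening of Li et al. (2012). Part 2 is a list version of the standard Fano bound.

**Theorem 2.** *Assume (A1) and (A2).*

1. *If $\gamma<1-\xi$, screening by the absolute value of Kendall's correlation is sure.*
2. *If $\gamma>1-\xi$ and the covariates are presented in uniformly random order, every method that returns $d$ covariates satisfies $\Pr(\mathbf D\cap\hat{\mathbf D}=\varnothing)\to1$.*

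**Remark 1.** Take $p=n^2$ and $\rho=1-n^{-3/4}$. With probability tending to one, the filter of Mai and Zou discards every active covariate even with $d=\lfloor p/\log n\rfloor$. The staggered filter with $N=\lceil n^{1/3}\rceil$ puts them in the first $s$ places. If instead $\rho=1-n^{-9/10}$, every fused Kolmogorov filter discards them, while Kendall's correlation still ranks them first.

**Remark 2.** The single choice $N=\lceil n^{1/3}\rceil$ attains $\gamma^*(\infty)$ for all $\xi$. The smallest $\nu$ that attains $\gamma^*(\infty)$ is $\min\{1/3,(1-\xi)/2\}$.

### 3.2. Comments on the regularity conditions

The negative result occurs in a smooth model with strong signals and a correct population ranking. It therefore limits any model-free guarantee that covers this model. The positive results are specific to the model.

We do not assume condition (C2) of Mai and Zou, which requires $F_j(x\mid y)$ to vary by less than a fraction of the population gap within a slice. That condition fails in model (1), because the variation over an end slice is arbitrarily close to one for suitable $x$. Even with (C2) set aside, their rate condition gives only the exponent $(1-\xi)/2$ when $\log p=n^{\xi+o(1)}$.

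The minimum slice size corresponds to their rule of using at most $\lceil\log n\rceil$ equal slices. Our proofs use both this restriction and the nonrandom choice of slicings and weights.

## 4. Discussion

Fusion was introduced to reduce sensitivity to the choice of slicing. Under collinearity it has a second role, which is to spread the maximizing thresholds over the range of the covariate. This role calls for moving the end slices asymmetrically, and its benefit stops at about $n^{1/3}$ slicings. The remaining loss is not a cost of invariance under monotone transformations, since Kendall's correlation has the same invariance.

The results are asymptotic and identify exponents only. We have not treated the boundary cases, coefficients of mixed sign, autoregressive designs or data-dependent weights.

## Appendix: Technical proofs

Throughout, $n$ is large. We write $A\lesssim A'$, or $A=\tilde O(A')$, if $|A|\le C(\log n)^CA'$, where $C$ depends only on fixed parameters. For positive quantities, $A'\gtrsim A$ means the same. Let $I_c=[-c\sqrt{\log\log n},c\sqrt{\log\log n}]$. For fixed $c$, the densities and tail probabilities of $Z$ and $Y$, and of each given the other, are $\gtrsim1$ when all arguments lie in $I_c$.

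We use McDiarmid's (1989) inequality: if changing the $i$th of several independent arguments changes $f$ by at most $c_i$, then $\Pr(|f-Ef|\ge y)\le2\exp(-2y^2/\sum c_i^2)$.

**Coupling.** The letters $Z,R,W$ also denote vectors of $n$ independent copies, indexed by $i$. Let $\mathcal F$ be generated by the vectors $Z$ and $R$. Given $\mathcal F$, the noise columns are independent copies of
$$X^\circ=Z+\tau W,$$
where $W$ is standard normal and independent of $\mathcal F$. Regressing $W_j$ on $R$ represents an active column as
$$X^*=Z+\theta\tau^2R+\kappa\tau W,\qquad\theta=\beta_j/v^2,\quad\kappa^2=1-\tau^2\beta_j^2/v^2.$$
As $s$ is fixed, we treat one active column at a time and use the same $W$ in both displays. Let $\bar X$ be $X^\circ$ with each $W_i$ clipped to $[-\log n,\log n]$.

**A good event.** Let $P$ and $P_n$ be the law and the empirical law of $(Z,R,W)$. We use the Vapnik–Chervonenkis relative deviation inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. Together with a Gaussian tail bound, it gives an event $\Omega$ of probability at least $1-1/n$ on which $\max_i(|R_i|\vee|W_i|)\le\log n$ and
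$$|P_nA-PA|\lesssim\sqrt{PA/n}+1/n\tag{2}$$
for all Boolean combinations $A$ of at most four half-spaces. In particular, for every interval $J$,
$$\#\{i:Z_i\in J\}+\#\{i:X_i^\circ\in J\}\lesssim1+n|J|.\tag{3}$$
The event $\Omega_0=\{\Pr(\Omega\mid\mathcal F)\ge1/2\}$ has probability tending to one. Every consequence of $\Omega$ that involves only $(Z,R)$ holds on $\Omega_0$.

**Slices.** Let $\mathcal U$ consist of the pairs $u=(a,b)$, $a\le b$, for which $\Pr(Y\le a)$ and $\Pr(Y>b)$ are at least $1/(4\log n)$. Their coordinates lie in a fixed $I_c$. Put
$$g_u(y)=\frac{1(y\le a)}{\Pr(Y\le a)}-\frac{1(y>b)}{\Pr(Y>b)},\qquad\hat H_u(x)=\frac1n\sum_ig_u(Y_i)1(Z_i\le x).$$
For slicing $k$, let $\hat u_k$ be its first and last cut points, which are order statistics of $Y$. Let $u_k$ be the corresponding nonrandom population quantiles, and put $x_k=x_{u_k}$. On $\Omega$, every slice has probability at least $1/(4\log n)$, and $|\hat u_k-u_k|\lesssim n^{-1/2}$.

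For a column $V\in\mathbb R^n$, let $K_k(V)$ be its Kolmogorov statistic and $\Psi(V)=\sum_kw_kK_k(V)$. The difference between its empirical distribution functions in the end slices is
$$S_k(x;V)=\frac1n\sum_i\hat g_k(Y_i)1(V_i\le x).$$
Here $\hat g_k$ is $g_{\hat u_k}$ with sample proportions as denominators, so $\|\hat g_k-g_{\hat u_k}\|_\infty\lesssim n^{-1/2}$ on $\Omega$.

The theorems rest on the following lemmas, all of which assume $\gamma\le1$, that is, $\tau\ge n^{-1/2}$.

**Lemma 2.** *The following hold uniformly in $u,u'\in\mathcal U$ and $x\in\mathbb R$.*

(a) *The peaks lie in a fixed $I_c$, and*
$$H_u(x_u)-H_u(x)\gtrsim(|x-x_u|\wedge1)^2,\qquad|x_u-x_{u'}|\lesssim|u-u'|,$$
$$|H_u''(x)|\lesssim1,\qquad|H_{u'}'(x)-H_u'(x)|\lesssim|x_u-x_{u'}|+|u-u'|\,|x-x_u|.$$

(b) *For $0\le t,\delta\le\tau$,*
$$E\,g_u(Y)1(Z+tR+\delta W\le x)=H_u(x)+te_u(x)+\delta^2\tilde e_u(x)+\tilde O(t^2+\delta^4),$$
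*where $|e_u|,|\tilde e_u|\lesssim1$, and $e_u\gtrsim1$ on each $I_c$.*

(c) *Partition the line into intervals $J_1<\dots<J_G$ of $Y$-probability at least $1/(4\log n)$, with outer cut points $u$. Put $F_l(x)=\Pr(Z\le x\mid Y\in J_l)$. If $(l,m)\ne(1,G)$, then $H_u(x_u)-\sup_x\{F_l(x)-F_m(x)\}\gtrsim1$.*

**Lemma 3.** *On $\Omega$, the following hold for all slicings $k$.*

(a) *If $\|V-Z\|_\infty\le2\tau\log n$, then $K_k(V)=\max_xS_k(x;V)$.*

(b) *There is a nonrandom $\lambda\gtrsim1$ such that, for all $x$,*
$$S_k(x_k;Z)-S_k(x;Z)\ge\lambda(|x-x_k|\wedge1)^2-\tilde O(n^{-2/3}).$$
*The same holds for $\hat H_u$ and $x_u$, for all $u\in\mathcal U$.*

(c) *We have $\sup_x|S_k(x;X^\circ)-S_k(x;Z)|\lesssim\zeta:=\tau^2+\sqrt{\tau/n}$. Every maximizer of $S_k(\cdot;X^\circ)$ is within $\tilde O(\tau+n^{-1/3})$ of $x_k$.*

(d) *Let $\tau^2\lesssim t\le\tau$, with $nt\ge n^c$ for a fixed $c>0$, and let $\delta\in\{\tau,\kappa\tau\}$. If $x$ maximizes $S_k(\cdot;X^\circ)$, then $S_k(x;Z+tR+\delta W)-K_k(X^\circ)\gtrsim t$.*

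(e) *For every $V$, $|K_k(V)-K_k(X^\circ)|\lesssim\|V-X^\circ\|_\infty+1/n$.*

**Lemma 4.** *Fix $0<\epsilon<1/20$. For nonrandom $u\in\mathcal U$, let $\hat x_u$ be the leftmost maximizer of $\hat H_u$, or $-\infty$ if there is none. With probability $1-\tilde O(n^{-\epsilon/2})$, uniformly in $u$, the point $\hat x_u$ is finite and*
$$\hat H_u(\hat x_u)-\hat H_u(x)\ge n^{-\epsilon}\sqrt{|x-\hat x_u|/n}\quad\text{whenever }n^{-1/2}\le|x-\hat x_u|\le1.\tag{4}$$

**Lemma 5.** *Fix $0<\epsilon<1/20$. Let $Q$ be the number of intervals $[rn^{-1/3},(r+1)n^{-1/3})$, $r\in\mathbb Z$, that contain a peak $x_k$. There is an $\mathcal F$-measurable set $\mathcal C$ of $\tilde O(n^{9\epsilon}Q)$ points with the following property. With probability tending to one, for slicings of total weight at least $1-n^{-\epsilon/4}$, every maximizer of $S_k(\cdot;X^\circ)$ is within $\tau n^{3\epsilon}$ of $\mathcal C$.*

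**Lemma 6.** *Fix $0\le\mu<\min(1/3,\gamma/2)$ and put $M=n^\mu$. Let $\mathcal K$ be a set of $\gtrsim M$ slicings whose peaks are $\gtrsim1/M$ apart, and let $\Psi_{\mathcal K}$ be the average of their statistics. There are a nonrandom $\lambda'\gtrsim1$ and an $\mathcal F$-measurable $\psi_{\mathcal K}$ such that, on $\Omega_0$,*
$$\Pr\big(|\Psi_{\mathcal K}(\bar X)-\psi_{\mathcal K}|>y\mid\mathcal F\big)\le6\exp(-\lambda'nMy^2/\tau),\qquad0<y\le\tau^2.$$

**Lemma 7.** *Let $\gamma<1-\xi$. Let $\Psi$ be any score, computed from a column and the responses, that changes by $\tilde O(1/n)$ when one entry of the column changes. Screening by $\Psi$ is sure if the following hold with probability tending to one.*

(i) *For each active column, $\Psi(X^*)-\Psi(X^\circ)\gtrsim\tau^2$.*

(ii) *For a fixed $\epsilon>0$ and an $\mathcal F$-measurable $\psi$, $\Pr(|\Psi(\bar X)-\psi|>n^{-\epsilon}\tau^2\mid\mathcal F)\le e^{-2L}$.*

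We first deduce the theorems and then prove the lemmas.

**Proof of Theorem 1.** *Part 1.* If $\gamma>1-\xi$, apply Theorem 2(2), since the filter treats the covariates symmetrically. So assume $\gamma\le1-\xi$.

By Lemma 2(a), $Q\lesssim\min(N,n^{1/3})$. If all slicings are symmetric, Lemmas 1 and 2(a) give $|x_k|\lesssim1/n$, and hence $Q\le2$. In either case the hypothesis yields $n\tau^3Q\le n^{\xi-c}$ for some $c>0$. Fix a positive $\epsilon<\min(c/15,1/20,\gamma/2)$, put $t=n^\epsilon\tau^2$, and define the $\mathcal F$-measurable vector
$$h_i=tR_i\,1\{\operatorname{dist}(Z_i,\mathcal C)\le2\tau n^{3\epsilon}\}.$$
On $\Omega$, (3) shows that $h$ has $\tilde O(n^{12\epsilon}n\tau Q)$ nonzero entries. Therefore
$$\|h\|_2^2/\tau^2\le\tilde O(n^{14\epsilon}n\tau^3Q)=o(L).\tag{5}$$

Let $k$ be one of the slicings provided by Lemma 5, and let $x$ maximize $S_k(\cdot;X^\circ)$. An observation excluded by the indicator in $h_i$ has $|Z_i-x|>\tau n^{3\epsilon}>2\tau\log n$. Adding $tR_i$ to $X_i^\circ$ would not move it across $x$. Hence
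$$K_k(X^\circ+h)\ge S_k(x;X^\circ+h)=S_k(x;X^\circ+tR),$$
and Lemma 3(d) gives $K_k(X^\circ+h)-K_k(X^\circ)\gtrsim t$. By Lemma 3(e), the other slicings contribute $\tilde O(n^{-\epsilon/4}t)$ to $\Psi(X^\circ+h)-\Psi(X^\circ)$. The same lemma gives $|\Psi(X^*)-\Psi(X^\circ)|\lesssim\tau^2=n^{-\epsilon}t$. Thus
$$\Pr\{\Psi(X^*)<\Psi(X^\circ+h)\}\to1.\tag{6}$$

Put $\alpha=e^{-L/2}$ and choose a conditional quantile $q$ such that
$$\Pr(\Psi(X^\circ)>q\mid\mathcal F)\le\alpha\le\Pr(\Psi(X^\circ)\ge q\mid\mathcal F).$$
The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
$$\Pr(\Psi(X^\circ+h)>q\mid\mathcal F)\le\alpha^{1/2}\exp\{\|h\|_2^2/(2\tau^2)\}.$$
By (5) and (6), $\Pr\{\Psi(X^*)<q\}\to1$. The number of noise covariates with score at least $q$ is conditionally binomial, with mean at least $(p-s)\alpha\ge de^{L/2}/2$. By Chebyshev's inequality it is at least $d$ with probability tending to one. The active covariate is then discarded.

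*Parts 2 and 3.* We check the conditions of Lemma 7. Condition (i) follows from Lemma 3(d) with $t=\theta\tau^2$ and $\delta=\kappa\tau$.

For part 3, take $\mu=0$ and let each slicing form its own group $\mathcal K$. There are at most $n^{2\log n}$ distinct slicings.

For part 2 we may then assume $\nu>0$. The inequality $\gamma<\gamma^*(\nu)$ is equivalent to
$$1-3\gamma/2+\min(\nu,1/3,\gamma/2)>\xi.$$
Choose $0<\mu<\min(\nu,1/3,\gamma/2)$ with $1-3\gamma/2+\mu>\xi$, and group the indices $k$ by their residue modulo $\lceil N/M\rceil$. Each group has at least $M/2-1$ members, whose cut ranks are at least $n/(4M)$ apart. By Lemma 1, their peaks are $\gtrsim1/M$ apart.

In both cases $\Psi$ is a convex combination of the group averages, and $n\tau^3M\ge n^{\xi+c}$ for some $c>0$. Lemma 6 with $y=n^{-c/4}\tau^2$ and a union bound over the groups give (ii). ∎

**Proof of Theorem 2.** *Part 1.* Let $U(V)$ be Kendall's correlation between $V$ and $Y$. We apply Lemma 7 to $|U|$, which changes by at most $4/n$ when one entry changes.

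For normal variables with correlation $r$, Kendall's statistic has mean $(2/\pi)\arcsin r$. The correlations of $X^\circ$ and $X^*$ with $Y$ are $B\rho/\sigma_Y$ and $(B\rho+\tau^2\beta_j)/\sigma_Y$. Hence $U(X^*)-U(X^\circ)$ has mean at least $c\tau^2$. It is a U-statistic of order two with a bounded kernel. Conditioning on $R$ and $W$ shows that the kernel is nonzero with probability $O(\tau^2)$. Its variance is therefore $O(\tau^2/n)=o(\tau^4)$. Since $U(X^\circ)$ converges in probability to a positive constant, (i) follows.

Changing one $W_i$ in $\bar X$ affects only the pairs with $|Z_i-Z_{i'}|\le2\tau\log n$. On $\Omega_0$, by (3), this changes $|U|$ by $\tilde O(\tau/n)$. McDiarmid's inequality bounds the probability in (ii) by $2\exp(-\lambda'n^{1-\gamma-2\epsilon})$ with $\lambda'\gtrsim1$. This suffices for small $\epsilon$.

*Part 2.* Fix an active covariate $j$. Reveal $\mathcal F$ and the other active columns, together with their positions. The position $\pi$ of covariate $j$ is uniform among $p-s+1$ places. The expected Kullback–Leibler divergence of its conditional law from that of a noise column is $n$ times the mutual information between $W_j$ and $\tau\beta_jW_j+\sigma W_0$. This equals
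$$\tfrac n2\log(1+\tau^2\beta_j^2/\sigma^2)=o(L).$$
If the column is replaced by a noise column, $\pi$ becomes independent of the data, and $\pi\in\hat{\mathbf D}$ has probability at most $d/(p-s+1)$. The data processing inequality now gives
$$\Pr(\pi\in\hat{\mathbf D})\log\{(p-s+1)/d\}\le o(L)+\log2.$$
Thus $\Pr(\pi\in\hat{\mathbf D})\to0$. ∎

**Proof of Lemmas 1 and 2.** Let $f_Z$ be the density of $Z$ and $\Phi$ the standard normal distribution function. Then $H_u'=f_Zm_u$, where
$$m_u(x)=\frac{\Phi((a-Bx)/v)}{\Phi(a/\sigma_Y)}-\frac{\Phi((Bx-b)/v)}{\Phi(-b/\sigma_Y)}.$$
This function decreases strictly from a positive to a negative limit, so $x_u$ is its unique zero. Substitution verifies both formulas in Lemma 1.

(a) For large $c$, at the right end of $I_c$ the first term of $m_u$ is below $1/4$ and the second is above $1/2$. The left end is similar, so $x_u\in I_c$. On $I_{c+1}$ we have $f_Z\gtrsim1$ and $-m_u'\gtrsim1$. Integration and unimodality give the quadratic bound.

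Differentiating the formula for $m_u$ gives $|m_u|+|m_u'|\lesssim1$ and $|m_{u'}-m_u|+|m_{u'}'-m_u'|\lesssim|u-u'|$ everywhere. These imply the bounds on $H_u''$ and $|x_u-x_{u'}|$. For the last bound, integrate $m_{u'}'-m_u'$ from $x_u$ and use
$$|(m_{u'}-m_u)(x_u)|=|m_{u'}(x_u)-m_{u'}(x_{u'})|\lesssim|x_u-x_{u'}|.$$

(b) The variable $Z+tR+\delta W$ has variance $\rho+t^2v^2+\delta^2$, and its covariance with $Y$ is $B\rho+tv^2$. The joint covariance matrix is uniformly nonsingular. Hence the first two derivatives of the joint density in these two parameters are bounded in $L^1$. Since $|g_u|\lesssim1$, Taylor's formula gives the expansion. The derivative of a bivariate normal distribution function in its covariance is its density. Thus
$$e_u(x)=v^2\Big\{\frac{f_{Z,Y}(x,a)}{\Pr(Y\le a)}+\frac{f_{Z,Y}(x,b)}{\Pr(Y>b)}\Big\},$$
which is $\gtrsim1$ on $I_c$.

(c) The probability $\Pr(Z\le x\mid Y=y)$ decreases in $y$, at a rate $\gtrsim1$ when $x,y\in I_c$. Draw $Y$ independently from two adjacent slices. With probability $1/4$, both draws lie between the quartiles of their slices. They then lie in a fixed $I_c$ and are $\gtrsim1$ apart. Hence $F_l-F_{l+1}\gtrsim1$ on each $I_c$, and there
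$$H_u-(F_l-F_m)=(F_1-F_l)+(F_m-F_G)\gtrsim1.$$
Also $H_u(0)\gtrsim1$. Outside $I_c$ we have $|F_l-F_m|\le4(\log n)\Pr(Z\notin I_c)$, which is at most $H_u(0)/2$ for large $c$. ∎

**Proof of Lemma 3.** (a) By (2), the empirical distribution function of $V$ in each slice is uniformly within $\tilde O(\tau+n^{-1/2})$ of the corresponding $F_l$. Apply Lemma 2(c).

(b) Put $\ell=|x-x_k|\wedge1$. By (2), the left side equals
$$H_{\hat u_k}(x_k)-H_{\hat u_k}(x)+\tilde O(\sqrt{\ell/n}+1/n).$$
Since $|x_k-x_{\hat u_k}|\lesssim n^{-1/2}$, Lemma 2(a) bounds the first difference below by $2\lambda\ell^2-\tilde O(1/n)$ for some $\lambda\gtrsim1$. Young's inequality bounds the error by $\lambda\ell^2+\tilde O(n^{-2/3})$. The argument for $\hat H_u$ is the same.

(c) The sets $\{X^\circ\le x\}$ and $\{Z\le x\}$ have a symmetric difference of probability $O(\tau)$. Apply (2) to its two parts within each end slice, and apply Lemma 2(b) with $t=0$. Replacing $\hat g_k$ by $g_{\hat u_k}$ costs $\tilde O(\tau n^{-1/2})$. This proves the first claim. The second follows from (b), because $\zeta\le2(\tau^2+n^{-2/3})$.

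(d) The sets $\{Z+tR+\delta W\le x\}$ and $\{X^\circ\le x\}$ have a symmetric difference of probability $O(t+\tau^3)$, and $|\delta^2-\tau^2|=O(\tau^4)$. As in (c),
$$S_k(x;Z+tR+\delta W)-S_k(x;X^\circ)=te_{\hat u_k}(x)+\tilde O(t^2+\sqrt{t/n}).$$
By (c), $x$ lies in a fixed $I_c$, so the first term is $\gtrsim t$. The error is smaller by a power of $n$. Finally, $S_k(x;X^\circ)=K_k(X^\circ)$ by (a).

(e) Only entries of $X^\circ$ within $\|V-X^\circ\|_\infty$ of a threshold can cross it. Apply (3). ∎

**Proof of Lemma 4.** We perturb the sample so that a near tie for the maximum becomes a gap of prescribed size. This is in the spirit of the perturbation method of Chatterjee (2019).

Write $\hat x=\hat x_u$. By Lemma 3(b), $|\hat x-x_u|\le1$ on $\Omega$. Fix a power of two $\ell\in[n^{-1/2}/4,1/2]$. Put $\delta=2n^{-\epsilon}\sqrt{\ell/n}$ and $J_r=[r\ell,(r+1)\ell)$. When $\hat x\in J_r$, define
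$$\Gamma=\hat H_u(\hat x)-\sup_{x\ge(r+2)\ell}\hat H_u(x).$$

Fix $r$ such that $J_r$ meets $[x_u-1,x_u+1]$, and fix an integer $1\le m\le n^{\epsilon/2}$. Set
$$\Lambda=\frac1{\Pr(Y\le a)}+\frac1{\Pr(Y>b)},\qquad q=\frac{4m\delta}{\Lambda\Pr(Z\in J_{r+1},Y\le a)}\lesssim\frac{n^{-\epsilon/2}}{\sqrt{n\ell}}.$$
Select each observation with $Z_i\in J_{r+1}$ and $Y_i\le a$ independently with probability $q$. Redraw each selected response from the law of $Y$ given $Z=Z_i$ and $Y>b$. The number $N^*$ selected is binomial with mean $4m\delta n/\Lambda$, so Chernoff's bound gives
$$\Pr(|\Lambda N^*/n-4m\delta|>\delta)\le2\exp\{-n\delta/(12m\Lambda)\}\le n^{-4}.$$
The perturbation leaves $\hat H_u$ unchanged to the left of $J_{r+1}$ and increases it nowhere. To the right of $J_{r+1}$ it lowers $\hat H_u$ by exactly $\Lambda N^*/n$. If $\hat x\in J_r$, it therefore preserves $\hat x$ and adds $\Lambda N^*/n$ to $\Gamma$.

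A perturbed observation has likelihood ratio $1+\chi$ with respect to an original one, where
$$\chi=q\,1(Z\in J_{r+1})\Big\{\frac{\Pr(Y\le a\mid Z)}{\Pr(Y>b\mid Z)}1(Y>b)-1(Y\le a)\Big\}.$$
Here $E\chi=0$, $|\chi|\lesssim q$ and $nE\chi^2\lesssim nq^2\ell\lesssim n^{-\epsilon}$. Let $\mathcal L$ be the likelihood ratio of the whole sample, and let $z=\lceil\log^2n\rceil$. As $z|\chi|\le1$,
$$E\mathcal L^z\le\exp(nz^2E\chi^2)\le2,\qquad E\mathcal L1(\mathcal L>2)\le2^{2-z}\le n^{-4}.$$
The perturbed probability of any event is thus at most twice its original probability plus $n^{-4}$. It follows that
$$\Pr(\hat x\in J_r,\Gamma\le\delta)\le2\Pr\big(\hat x\in J_r,\ (4m-1)\delta\le\Gamma\le(4m+2)\delta\big)+2n^{-4}.$$
The events on the right are disjoint for distinct $(r,m)$, and there are at most $n$ such pairs. Summing gives
$$\Pr(|\hat x-x_u|\le1,\ \Gamma\le\delta)\le3/\lfloor n^{\epsilon/2}\rfloor.$$

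For the gap over $x<(r-1)\ell$, move responses with $Z_i\in J_{r-1}$ from $\{Y>b\}$ to $\{Y\le a\}$ instead. This raises $\hat H_u$ by $\Lambda N^*/n$ from $r\ell$ onward, by no more than that on $J_{r-1}$, and not at all further left. It again preserves $\hat x$, and the same bound follows.

Take a union bound over the $O(\log n)$ values of $\ell$. For $x$ as in (4), choose $\ell$ with $2\ell\le|x-\hat x|<4\ell$. The gap at $x$ then exceeds $\delta$, which proves (4). ∎

**Proof of Lemma 5.** Put $\eta=n^{-3\epsilon}$. Partition the slicings into $\tilde O(\eta^{-3}Q)$ nonrandom classes, within which the $u_k$ differ by at most $\eta$ and the $x_k$ by at most $\eta n^{-1/3}$. Choose a representative $u$ among the $u_k$ of each class, and let $\mathcal C$ consist of the finite points $\hat x_u$. By Lemma 4 and Markov's inequality, with probability tending to one the classes whose representative satisfies (4) have total weight at least $1-n^{-\epsilon/4}$.

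Work on $\Omega$. Let $k$ belong to such a class, and let $x$ maximize $S_k(\cdot;X^\circ)$. Lemma 3(c) gives
$$S_k(\hat x_u;Z)-S_k(x;Z)\le\tilde O(\zeta).\tag{7}$$
By Lemma 3(b,c), both $x$ and $\hat x_u$ are within $\tilde O(\tau+n^{-1/3})$ of $x_u$. Suppose that $\ell=|x-\hat x_u|>\tau n^{3\epsilon}$. This forces $\tau\le n^{-1/3}$, so $\ell\lesssim n^{-1/3}$ and $\zeta\le2\sqrt{\tau/n}$.

Let $J$ be the half-open interval between $x$ and $\hat x_u$. The increment of $S_k(\cdot;Z)-\hat H_u$ over $J$ is $P_n\phi$, where $\phi=(\hat g_k-g_u)(Y)1(Z\in J)$. Since $n^{-1/2}\le\eta n^{-1/3}$, Lemma 2(a) with $u'=\hat u_k$ gives
$$|P\phi|\lesssim\eta n^{-1/3}\ell\lesssim\eta\sqrt{\ell/n}.$$
The function $\hat g_k-g_u$ is a linear combination of four indicators. Two are indicators of intervals of length $\tilde O(\eta)$, with coefficients $\tilde O(1)$. The other two are indicators of half-lines, with coefficients $\tilde O(\eta)$. The density of $(Z,Y)$ is bounded and $\eta\ell\ge1/n$, so (2) gives $|(P_n-P)\phi|\lesssim\sqrt{\eta\ell/n}$.

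Combining these bounds with (4), we obtain
$$S_k(\hat x_u;Z)-S_k(x;Z)\ge\{n^{-\epsilon}-\tilde O(n^{-3\epsilon/2})\}\sqrt{\ell/n}\ge\tfrac12n^{\epsilon/2}\sqrt{\tau/n}.$$
This contradicts (7). ∎

**Proof of Lemma 6.** We condition on $\mathcal F$ and work on $\Omega_0$. Let the peaks be at least $\omega$ apart, where $1/M\lesssim\omega\le1/M$. Since they lie in $I_c$, we have $|\mathcal K|\lesssim M$.

*Step 1: cells.* Partition the line into consecutive half-open cells $J$ of length $2\tau\log n$. Define
$$A_{kJ}=\max_{x\in J}S_k(x;\bar X),\qquad\bar A_{kJ}=E(A_{kJ}\mid\mathcal F),\qquad\Delta_J=\max_{k\in\mathcal K}|A_{kJ}-\bar A_{kJ}|.$$
By Lemma 3(a), $K_k(\bar X)=\max_JA_{kJ}$. The variables attached to $J$ depend only on those $W_i$ for which $Z_i$ is within $\tau\log n$ of $J$. Hence the even-numbered cells are independent, as are the odd-numbered cells, and at most $2n$ cells have $\Delta_J\not\equiv0$. By (3) and McDiarmid's inequality,
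$$\Pr(\Delta_J\ge z\mid\mathcal F)\le n\exp(-z^2/\sigma_n^2),\qquad\sigma_n^2=\tilde O(\tau/n).\tag{8}$$

The event $\Omega$ has conditional probability at least $1/2$, and $\bar X=X^\circ$ on it. Lemma 3(c) and (8) therefore imply
$$|\bar A_{kJ}-\max_{x\in J}S_k(x;Z)|\lesssim\zeta.$$
Let $J(k)$ be the cell containing $x_k$, and put $\ell_{kJ}=\operatorname{dist}(x_k,J)\wedge1$. Call $J$ *near* $k$ if $\ell_{kJ}<\omega/4$. By the choice of $\mu$, $\omega^2$ exceeds $\zeta+n^{-2/3}$ by a power of $n$. So Lemma 3(b) gives
$$\bar A_{kJ}\le\bar A_{kJ(k)}-\lambda\ell_{kJ}^2/2\qquad\text{if }J\text{ is not near }k.\tag{9}$$

*Step 2: local maxima.* Let $K_k^{\rm loc}$ be the maximum of $A_{kJ}$ over the cells near $k$. For distinct $k$ these maxima depend on disjoint sets of observations, so they are independent. Each differs from a constant by at most $\max_J\Delta_J$. By (8) and a union bound, each is sub-Gaussian about its mean, with variance parameter $\tilde O(\tau/n)$. Their average is sub-Gaussian about its mean $\psi_{\mathcal K}$, with parameter $\tilde O(\tau/(nM))$. It deviates by more than $y/2$ with probability at most $2\exp(-\lambda'nMy^2/\tau)$.

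*Step 3: the excess.* Suppose that $K_k(\bar X)>K_k^{\rm loc}$, with the maximum attained in the cell $J$. By (9),
$$0<K_k(\bar X)-K_k^{\rm loc}\le\Delta_J+\Delta_{J(k)}-\lambda\ell_{kJ}^2/2.$$
Charge $k$ to whichever cell $J'\in\{J,J(k)\}$ has the larger $\Delta$. The excess is then at most $2\Delta_{J'}$, and
$$\Delta_{J'}\ge\Delta_0:=\lambda\omega^2/64,\qquad\Delta_{J'}\ge\lambda\ell_{kJ'}^2/4.$$
The peaks are $\omega$-separated and number $\tilde O(1/\omega)$. Hence a cell with $\Delta_J\ge\Delta_0$ receives $\tilde O(1+\sqrt{\Delta_J}/\omega)=\tilde O(\Delta_J/\omega^2)$ charges. The average excess is therefore $\tilde O(M\Sigma)$, where
$$\Sigma=\sum_J\Delta_J^2\,1(\Delta_J\ge\Delta_0).$$

The ratio $\Delta_0^2/\sigma_n^2$ is $\gtrsim n^{1-3\mu}n^{\gamma/2-\mu}$, a positive power of $n$. Integrating (8) gives
$$E\big[\exp\{\Delta_J^21(\Delta_J\ge\Delta_0)/(2\sigma_n^2)\}\mid\mathcal F\big]\le1+2ne^{-\Delta_0^2/(2\sigma_n^2)}\le1+n^{-2}.$$
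Treating even and odd cells separately, we get $\Pr(\Sigma>z\mid\mathcal F)\le4e^{-z/(4\sigma_n^2)}$. After reducing $\lambda'$ if necessary, the average excess exceeds $y/2$ with probability at most $4\exp\{-\lambda'ny/(M\tau)\}$. Since $M^2y\le M^2\tau^2\le1$, this is at most $4\exp(-\lambda'nMy^2/\tau)$. Adding the bound from Step 2 completes the proof. ∎

**Proof of Lemma 7.** The probability that more than $2L$ entries are clipped is at most $\{n\Pr(|W_1|>\log n)\}^{2L}\le e^{-2L}$. When (ii) holds, we therefore have
$$|\Psi(X^\circ)-\psi|\le y:=n^{-\epsilon}\tau^2+\tilde O(L/n)$$
with conditional probability at least $1-2e^{-2L}$. Since $\gamma<1-\xi$, $y$ is smaller than $\tau^2$ by a power of $n$. By (i), all active scores exceed $\psi+y$ with probability tending to one.

The conditional expected number of noise scores above $\psi+y$ is at most $2pe^{-2L}=2de^{-L}$. As $d-s+1\ge d/s$, Markov's inequality shows that there are at most $d-s$ of them with probability tending to one. All active covariates are then retained. ∎
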